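# A Logarithmic Approximation Threshold for Directed Cycle Covers with Finitely Many Allowed Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An L-cycle cover partitions the nodes of a directed graph into cycles whose lengths belong to the set L. Min-L-DCC asks for such a cover of minimum weight in a complete directed graph whose weights obey the triangle inequality. For finite L with largest element k, the best ratio known so far was at least linear in k, and the best lower bound was APX-hardness.

We determine the approximability for all finite sets L up to an absolute constant factor. For every fixed finite L, we give a deterministic polynomial time O(log k)-approximation algorithm. The degree of the polynomial depends on k, but the constant in the ratio does not depend on L.

Conversely, once k exceeds an absolute constant, approximation within Ω(log k) is NP-hard, whatever the other elements of L are. The reduction also shows that the infinite set $\{2,4,16,256,\dots\}$ admits no constant ratio unless P = NP.

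## 1 Introduction

Let $L\subseteq\{2,3,\dots\}$ be nonempty. An *L-cycle cover* of a directed graph is a set of cycles, all with lengths in L, that visits every node exactly once. An instance of *Min-L-DCC* is a complete directed graph on n nodes with nonnegative integer weights satisfying $w(u,v)\le w(u,x)+w(x,v)$. We seek an L-cycle cover of minimum weight. We always assume that one exists, which means that n is a sum of elements of L.

If all lengths are allowed, this is the assignment problem. For $L=\{2\}$ it is weighted perfect matching. The case $L=\{k\}$ is the asymmetric version of exact cycle partitioning, and an interval L describes tours with a lower and an upper bound on the number of stops. We study all finite sets L.

### 1.1 Previous Results

Bläser and Manthey [2] considered $L=\{3,4,\dots\}$. For the maximization problem they proved APX-completeness and obtained the ratio $\frac35-\epsilon$, later raised to $\frac34$ by Bläser, Ram, and Sviridenko [3]. For minimization they noted a 2-approximation and left the approximability open.

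Manthey [11] showed that Min-L-DCC is APX-hard for every L apart from the two polynomial cases above. He also gave an algorithm with ratio $2n(p_L+4)$, where $p_L$ is the Frobenius number of $L/\gcd L$ [12]. It works with the symmetric weights $w(u,v)+w(v,u)$. If L is finite with maximum k, the same analysis gives $2k(p_L+4)$. This is at least linear in k and can be cubic. We know of no better general bound, even for $L=\{k\}$. The same paper rules out ratios $o(n)$, but only for immune sets L, which are undecidable.

Several neighboring problems have constant ratios. For symmetric weights, Goemans and Williamson [8] approximate the case $L=\{k\}$ within a factor of 4 for all k. Zhao and Xiao [17] recently treated much more general constraints on the components of an undirected forest. For asymmetric weights, constant ratios are known for the TSP [14, 16] and for finding one tour through k nodes [18]. One might therefore expect an absolute constant for partitioning into directed k-cycles, too.

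### 1.2 Our Results

This expectation is false, and the correct order is logarithmic. Let L be finite with $k=\max L$.

* Min-L-DCC can be approximated within $O(\log k)$ by a deterministic algorithm that runs in polynomial time for fixed k (Theorem 1).
* If k is at least an absolute constant, then approximation within $\Omega(\log k)$ is NP-hard (Theorem 2).

Both hidden constants are absolute. Thus the gaps, the greatest common divisor, and the Frobenius number of a finite set L affect its approximability by at most a constant factor. Our algorithm does not apply to infinite L. The lower bound does extend to a simple decidable infinite set (Corollary 1).

If cycles of all lengths $1,\dots,k$ were allowed, the greedy set cover algorithm [5] would give the upper bound, since overlaps could be removed by shortcuts. With prescribed lengths this fails. A surplus node may have to be passed along an arbitrarily long chain of cycles, and the main task is to pay for such chains without losing a factor that depends on n.

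We use several known ideas. Our moves are chosen by cost per unit of progress, as in Klein and Ravi [9]. Growing regions and pruning them afterwards goes back to Goemans and Williamson [8]. The lower bound starts from the set systems of Lund and Yannakakis [10], with bounded parameters as in Trevisan [15], and applies a random lift [1] to them.

## 2 An Approximation Algorithm for Min-L-DCC

Algorithm 1 buys a network of small node sets and packs some nodes into legal cycles. Algorithm 2 moves the other nodes through this network and forms cycles of length k. A final step absorbs the remainders.

Throughout this section, V is the node set, $k=\max L$, $g=\gcd L$, and $N=16k^{11}$. All constants hidden in $O(\cdot)$ are absolute, and logarithms are binary.

For $S\subseteq V$, let $\tau(S)$ be the minimum weight of a cycle with node set S, where $\tau(S)=0$ if $|S|\le1$. By taking shortcuts, we get

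$$\tau(S)\le\tau(T)\ \text{ if } S\subseteq T,\qquad \tau(S\cup T)\le\tau(S)+\tau(T)\ \text{ if } S\cap T\neq\emptyset. \tag{1}$$

These are essentially the axioms of a diversity [4]. We call $\tau(S)$ the weight of S. A *link* is a set of between 2 and k nodes. For a family M of sets, put $c(M)=\sum_{e\in M}\tau(e)$. By (1), every subset of the union of a connected family M has weight at most $c(M)$.

We identify an L-cycle cover with a partition of V into sets with sizes in L. Let $\mathcal O$ be an optimal partition and $\mathrm{opt}=c(\mathcal O)$. We have $\mathrm{opt}=0$ exactly if the size of every class of the relation $w(u,v)=w(v,u)=0$ is a sum of elements of L. That case is easy, so we assume $\mathrm{opt}\ge1$.

We will use that

$$\text{every multiple of } g \text{ that is at least } k^2 \text{ is a sum of elements of } L. \tag{2}$$

Indeed, its residue modulo k is attained by a sum of fewer than k elements of L, and we can add copies of k to this sum.

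To *trim* a hypergraph, scan its edges in some order. From each edge keep one vertex of every component that it meets, where components refer to the trimmed edges kept so far. Discard the edge if only one vertex remains. The incidence graph of the result is a forest, and after each step the components are those of the original edges scanned so far.

**Lemma 1.** *Let $(X,M)$ be a connected hypergraph with edges of size at most k, and let $t>0$. Suppose that the vertices have masses in $[0,t]$ with sum at least t. In polynomial time we can find a partition of X into sets $X_i$ and disjoint subfamilies $M_i\subseteq M$ such that*

1. *the mass of $X_i$ lies between t and $2kt$,*
2. *$|M_i|\le|X_i|$, and*
3. *$M_i$ forms a connected hypergraph on $X_i\cup\bigcup M_i$.*

*Proof.* Trim the hypergraph and root its incidence tree at a vertex. Every edge has between 1 and $k-1$ children. While the total mass exceeds $2kt$, take a lowest vertex or edge whose subtree has mass at least t.

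If it is an edge, split off its subtree. If it is a vertex whose child subtrees together have mass at least t, split off a minimal collection of them with mass at least t. Otherwise split off the whole subtree of the vertex, and delete its parent edge if that becomes childless.

Each piece has mass at least t and less than $kt$, so the remaining tree still has mass at least t. It becomes the last piece when the loop ends. Every edge of a piece has a child in that piece, which gives the second property. The third is immediate. □

### 2.1 Algorithm 1

Algorithm 1 maintains a partition of V into *blocks*. Each block has a *load*, and there are three kinds of blocks.

* A *single* consists of one node and has load 1.
* A *cell* has a size in L and has load 0.
* A *hub* B has at least N nodes and has load $|B|\bmod g$.

The load of a block is congruent to its size modulo g. A block is *loaded* if its load is positive.

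The algorithm runs in stages $\rho=\frac1n,\frac2n,\frac4n,\dots$. It *buys* some links and declares others *tentative*. The *level* of such a link is the stage in which this happens. A link that is bought repeatedly is counted repeatedly.

The components formed on V by all bought and tentative links are called *regions*. Every block will lie inside one region. A link inside a region is *free* and has *price* $p(e)=0$. Any other link has price $p(e)=\tau(e)$. The *distance* between two nodes is the minimum price of a path of two-node links between them. Prices and distances never increase.

The algorithm also puts *marks* on nodes. Each mark has a fixed number called its *lifetime*. Marks only control the growth of regions.

The following moves are allowed in stage ρ.

**Repack.** Choose a union X of singles and cells with $|X|<N$. Repartition X into new cells, each of weight at most $k\rho$, and singles. The number of singles must drop by some $\gamma\ge1$, and the new cells must have total weight at most $\rho\gamma$. Buy the new cells.

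**Attach.** Choose a family M of at most $2kN$ links, each of weight at most $k\rho$, that is connected when each link is viewed as the set of blocks it meets. These blocks must contain at least N nodes in total and $\gamma\ge1$ singles, with $c(M)\le\rho\gamma$. Buy M and merge these blocks into one hub.

**Gather.** Choose at most $2kg$ loaded blocks, including a hub, with total load $q\ge g$. Fix a representative node in each. Choose a connected family of links that covers the representatives, has total price at most $\rho q$, and contains only links of price at most $k\rho$. Buy its links that are not free. Put a mark of lifetime ρ on each representative, and merge the chosen blocks into one hub.

Whenever Attach or Gather merges blocks of total load at least g, we also put a mark of lifetime $4g\rho$ on a node of the new hub.

> **Input:** a complete directed graph with weights w
> **Output:** a partition into blocks of load zero, and the bought and tentative links
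>
> Make every node a single. For $\rho=\frac1n,\frac2n,\frac4n,\dots$, until the total load is zero, do the following.
>
> 1. Put a mark of lifetime ρ on a node of every loaded hub. Call an existing mark *alive* if its lifetime is at least ρ.
> 2. While two alive marks in different regions have distance at most $2\rho$, take a shortest path between them and buy its links that are not free.
> 3. With the regions contracted, grow a shortest path forest up to distance ρ from the regions that contain alive marks. Declare its links tentative.
> 4. Perform moves until none is possible.

**Fig. 1.** Algorithm 1

Every link of level ρ has weight at most $k\rho$. After step 2, distinct regions with alive marks are more than $2\rho$ apart. Hence every node that was within distance ρ of an alive mark after step 1 lies in the region of that mark after step 3.

Let $s_\rho$ be the number of singles and $h_\rho$ the total load of the hubs at the end of stage ρ. Put $q_\rho=s_\rho+h_\rho$. We regard the initial state as the end of a stage $\frac1{2n}$. All costs will be bounded in terms of

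$$Q=\sum_\rho\rho\,q_\rho ,$$

where the sum includes this initial stage.

**Lemma 2.** *Algorithm 1 stops at the latest after the first stage with $\rho>3\,\mathrm{opt}$, and $Q=O(\log k)\cdot\mathrm{opt}$.*

*Proof.* Consider the end of a stage $\rho\ge\frac1n$. Call $e\in\mathcal O$ *light* if $\tau(e)\le k\rho$, and *heavy* otherwise. Let $H_\rho$ be the set of nodes in heavy members of $\mathcal O$. Summing a geometric series for each member gives

$$\sum_\rho\rho\,|H_\rho|\le2\,\mathrm{opt}. \tag{3}$$

*Singles.* Let $\mathcal A_\rho$ consist of the light members of weight more than $\rho/(4kN)$. We claim that

$$s_\rho\le|H_\rho|+\tfrac2\rho\,c(\mathcal A_\rho). \tag{4}$$

Note first that if M consists of at most $2kN$ light members and $c(M)>\rho\gamma$ for some $\gamma\ge1$, then $\gamma\le\frac2\rho c(M\cap\mathcal A_\rho)$. This is because $M\setminus\mathcal A_\rho$ has total weight at most $\rho/2$.

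View the light members as a hypergraph on the blocks. Take a component, with node set X and edge family M.

Suppose that $|X|<N$. Then X contains no hub, and using M as the new cells would leave exactly $|X\cap H_\rho|$ singles. If the current number of singles in X exceeds this by $\gamma\ge1$, then $c(M)>\rho\gamma$, since Repack is impossible. The observation above applies.

Suppose that $|X|\ge N$. Apply Lemma 1 with $t=N$, giving block B the mass $\min\{|B|,N\}$. Every piece has $|M_i|\le2kN$. If $X_i$ contains $\gamma\ge1$ singles, then $c(M_i)>\rho\gamma$, since Attach is impossible. Again the observation applies. Summing over all components and pieces proves (4).

*Hubs.* Let $\mathcal B_\rho$ consist of the light members that have a node within distance $g\rho$ of a loaded hub. Write $p_\rho$ for the current total price of a family. We claim that

$$h_\rho\le|H_\rho|+\tfrac1\rho\,p_\rho(\mathcal B_\rho). \tag{5}$$

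View $\mathcal B_\rho$ as a hypergraph on the blocks. Take a component containing a loaded hub, with node set X, edge family M, and total load q.

Suppose that $q\ge g$. Apply Lemma 1 with $t=g$, using loads as masses. Consider a piece of load $q_i$ that contains a loaded hub. It has at most $2kg$ loaded blocks. They are connected by $M_i$ together with free links inside blocks. Since Gather is impossible, $p_\rho(M_i)>\rho q_i$. So the hubs in X have total load at most $p_\rho(M)/\rho$.

Suppose that $q<g$, so that $q=|X|\bmod g$. If every light member meeting X belongs to M, then $X\setminus H_\rho$ is a disjoint union of members of $\mathcal O$. In this case $|X\cap H_\rho|\equiv q\pmod g$, and so $q\le|X\cap H_\rho|$. Otherwise X contains a node at distance more than $g\rho$ from the hub. Blocks have diameter zero, and a link e has diameter at most $p(e)$. Hence $p_\rho(M)>g\rho>q\rho$. This proves (5).

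*Summation.* Each $e\in\mathcal O$ belongs to $\mathcal A_\rho$ in $O(\log k)$ stages. We show that it also contributes a positive price to $\mathcal B_\rho$ in only $O(\log k)$ stages.

There are $O(\log k)$ stages with $\tau(e)/k\le\rho<\tau(e)$. Let ρ be the first stage with $\rho\ge\tau(e)$ and $e\in\mathcal B_\rho$, if there is one. Then all nodes of e are within distance $2g\rho$ of a loaded hub B. Let σ be the stage with $2g\rho\le\sigma<4g\rho$, and suppose that the algorithm reaches it.

After step 1 of stage σ, the hub containing B has an alive mark. If this hub is loaded, it has just received one. If not, its load became zero in a merge after stage ρ. That merge had total load at least g and placed a mark of lifetime at least $4g\rho$.

Therefore e is free from step 3 of stage σ on. Only $O(\log k)$ stages lie between ρ and σ.

Now multiply (4) and (5) by ρ, sum, and use (3). The initial stage contributes $\frac12\le\mathrm{opt}$. This bounds Q. Finally, if $\rho>3\,\mathrm{opt}$, then $H_\rho$ is empty, and (4) and (5) give $q_\rho<1$. □

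The tentative links prevented us from charging the same member of $\mathcal O$ too often. They may be very expensive in total, but we need only a few of them. For a family $\mathcal N$ of links with levels, let $\mathcal N_\rho$ consist of those of level at most ρ.

**Lemma 3.** *We can compute a family $\mathcal N$ of all bought and some tentative links such that $c(\mathcal N)=O(Q)$ and, for every ρ, each block at the end of stage ρ lies in one component of $\mathcal N_\rho$.*

*Proof.* Let Φ be twice the number of singles plus the total load of the hubs. Repack decreases Φ by $2\gamma$. A merge of blocks of total load q, among them γ singles, decreases Φ by $\gamma+q-(q\bmod g)$. If $q\ge g$, this is at least $\max\{g,q/2\}$.

Thus a move that decreases Φ by Δ buys weight at most $2\rho\Delta$ and places marks of total lifetime at most $6\rho\Delta$. At the start of stage ρ we have $\Phi\le2q_{\rho/2}$, and step 1 places at most $q_{\rho/2}$ marks. So both the weight bought in moves and the total lifetime Λ of all marks are $O(Q)$.

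Let $\mu_\rho$ be the number of marks of lifetime at least ρ placed during the *entire* run. Then $\sum_\rho\rho\mu_\rho\le2\Lambda$. Step 2 buys weight at most $2\rho\mu_\rho$ in stage ρ, which is $O(Q)$ in total.

Next we build an ordinary forest T on V. Scan the bought and tentative links in chronological order. For each, add edges between its nodes so that they become connected and no cycle arises. At any time, the components of T are the regions. Every tentative link is itself an edge of T.

Let $T_\rho$ be the union of all paths in the final forest between marks of lifetime at least ρ. We keep a tentative link of level ρ if it belongs to $T_\rho$.

The representatives of a Gather move in stage σ carry marks of lifetime σ and are connected in T right after the move. All tentative links on the paths between them have level at most σ and are therefore kept. The other moves buy all the links they use. The connectivity statement follows by induction over the moves.

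It remains to bound the weight of the kept links of level ρ. All leaves of $T_\rho$ are among the $\mu_\rho$ marks. So $T_\rho$ splits into at most $2\mu_\rho$ paths, called segments, whose inner nodes have degree two in $T_\rho$ and carry none of these marks.

Orient the tentative links of level ρ towards the sources of step 3. Let $(u,v)$ be a kept one, and let x be an alive mark in its source region. The path in T from u to x starts with $(u,v)$. Its tentative links of level ρ have total weight at most ρ. This path lies in $T_\rho$, so it follows the segment of $(u,v)$ to the end.

In each segment and for each of the two directions, apply this to the rearmost such link pointing in that direction. It follows that the kept links of level ρ in a segment weigh at most $2\rho$. Their total weight over all levels is at most $\sum_\rho4\rho\mu_\rho\le8\Lambda$. □

We record two more pieces of information during the run.

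First, call a node *loose* if it enters a hub as a single. Let U be the set of loose nodes. The set $V\setminus U$ is partitioned by the final cells and the cells that were merged into hubs. All of these were bought, so their total weight is at most $c(\mathcal N)$.

Second, suppose that Attach merges blocks none of which is a hub. Then M and the merged cells form a connected family on at least N nodes. Apply Lemma 1 with unit masses and $t=4k^7$. There are at least $N/(8k^8)=2k^3$ pieces. We call the node set Z of a piece with minimum $c(M_i)$ a *depot*, and we choose one of its nodes as its *root*.

Depots are pairwise disjoint, and every hub contains one. A cell enters a hub only once. Hence

$$|Z|\ge4k^7\ \text{ for every depot } Z,\qquad 2k^3\sum_Z\tau(Z)\le c(\mathcal N). \tag{6}$$

Call a component K of $(V,\mathcal N_\rho)$ *rooted* if it contains the root of a depot. Its *excess* is $|K\cap U|\bmod g$ if it is rooted, and $|K\cap U|$ otherwise.

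**Lemma 4.** *For every ρ, the components of $\mathcal N_\rho$ have total excess at most $q_\rho$.*

*Proof.* Each hub B at the end of stage ρ lies in one rooted component, and $|B\cap U|$ is congruent to its load modulo g. No move increases the number of singles, and this number drops by one whenever a node becomes loose. So at most $s_\rho$ loose nodes lie outside these hubs. The total excess is therefore at most $h_\rho+s_\rho$. □

### 2.2 Algorithm 2

We now group the loose nodes. A *parcel* is a nonempty set $P\subseteq U$ together with a *position* $v\in V$. Its *value* is $\tau(P\cup\{v\})$.

The procedure Collect(m), for $m\in\{g,k\}$, receives a rooted forest obtained by trimming $\mathcal N$ and disjoint parcels of size at most m. Parcels of size m are output at once. Then the nodes and links of the forest are processed from the leaves upwards.

At a node v we process the parcels positioned at v. At a link with parent v we process the parcels positioned at its children. In both cases we proceed as follows.

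* Sort the parcels by nonincreasing value and concatenate them into a list of nodes.
* Take the longest prefix whose length is a multiple of m. Cut it into consecutive runs of k nodes, the last one possibly shorter. Output each run as a parcel with position v.
* Make the remaining nodes, if any, into one new parcel with position v.

Output parcels are not processed again. Their sizes are multiples of m, since m divides k. At the top of each tree, at most one parcel is left over, and it has fewer than m nodes.

**Lemma 5.** *Let W be the total value of the input parcels. Let $t_e$ be the number of nodes output at link e, and let $\lambda_e$ be the level of e. The output and leftover parcels have total value at most*

$$2W+3c(\mathcal N)+\sum_e\lambda_et_e .$$

*Proof.* Parcels output at once keep their value, so we may ignore them. Consider the step at a link e. A step at a node is the same with $\tau(e)$ replaced by zero. By (1), the value of a newly formed parcel is at most $\tau(e)$ plus the values of the old parcels from which it takes nodes.

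Let A be the total value of the old parcels that are output completely in this step. The total value of the parcels not yet output grows by at most $\tau(e)-A$. Hence the sum of A over all steps, plus the value of the leftovers, is at most $W+c(\mathcal N)$.

The list is cut only at positive multiples of m, and each old parcel has fewer than m nodes. So no parcel is cut twice, and the first parcel is not cut. The predecessor of a cut parcel is output completely and has at least the same value. The cut parcels therefore have total value at most A.

Consequently, the output of this step has value at most

$$2A+\lceil t_e/k\rceil\,\tau(e)\le2A+\tau(e)+\lambda_et_e ,$$

where we used $\tau(e)\le k\lambda_e$. Summing proves the lemma. □

> **Input:** the network $\mathcal N$, the loose nodes U, and the depots
> **Output:** a partition of U into sets of size k and at most one remainder per depot
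>
> 1. Trim $\mathcal N$ in order of nondecreasing level. Hang each tree from an arbitrary node.
> 2. Make each $u\in U$ a parcel with position u, and run Collect(g).
> 3. Trim the original family $\mathcal N$ again in order of nondecreasing level, this time treating all depot roots as one component from the start. Hang each tree that contains a depot root from that root.
> 4. Run Collect(k) on these trees with the parcels output in step 2.

**Fig. 2.** Algorithm 2

**Lemma 6.** *Algorithm 2 partitions U into parcels of size k and at most one further parcel $R_Z$ for each depot Z. The parcel $R_Z$ is positioned at the root of Z, and its size is a multiple of g smaller than k. All these parcels together have value $O(Q)$.*

*Proof.* Apply Lemma 4 to the last stage. Every component of $\mathcal N$ that meets U is rooted, and its number of loose nodes is a multiple of g. So step 2 has no leftovers, and each of its output parcels is positioned in a tree of step 3 that has exactly one depot root. In step 4 all sizes remain multiples of g. This proves the structural claims.

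Fix ρ. A rooted component K of $\mathcal N_\rho$, together with its trimmed links of level at most ρ, is a subtree of the first forest. In step 2, this subtree outputs a multiple of g nodes and passes fewer than g nodes upwards. Thus it outputs at least

$$|K\cap U|-(|K\cap U|\bmod g)$$

nodes. By Lemma 4, at most $q_\rho$ loose nodes are output outside such subtrees. Call them *exceptional*.

Only exceptional nodes are output at links of level greater than ρ in step 2. The same holds in step 4. Indeed, every other node starts step 4 in a parcel positioned in a rooted component of $\mathcal N_\rho$. By the order of trimming, the path from that position to its depot root uses only links of level at most ρ.

So in either call of Collect, at most $q_\rho$ nodes are output at links of level $2\rho$. This gives $\sum_e\lambda_et_e\le2Q$. The input of the first call has value zero. Lemma 3 and two applications of Lemma 5 finish the proof. □

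### 2.3 Combining the Algorithms

The cells that partition $V\setminus U$ and the parcels of Lemma 6 form a partition $\mathcal P$ of V. Every part has at most k nodes, and its size is a multiple of g. Only the remainders $R_Z$ can have sizes outside L. Let W be the sum of the weights of the cells and the values of the parcels. Then $c(\mathcal P)\le W=O(Q)$.

By (6), each depot meets at least $4k^6$ parts. Each part meets at most k depots. By Hall's theorem, we can assign to each depot $4k^5$ parts that meet it, with no part assigned twice. Let the *pool* $\mathcal P_Z$ consist of the $2k^2$ lightest parts assigned to Z. Then

$$2k^3\sum_Zc(\mathcal P_Z)\le c(\mathcal P)\le W. \tag{7}$$

We dissolve all pools. Each contains between $2k^2$ and $2k^3$ nodes. If $R_Z$ exists and belongs to no pool, we fill it up to size k with nodes from the pool of Z. The number of nodes left in each pool is a multiple of g and at least $k^2$. By (2), we can divide them into sets with sizes in L. Now every part has a size in L.

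Let us bound the additional weight. Each new or enlarged set at Z contains a node of its pool, so there are at most $2k^3$ such sets. By (1), a new set has weight at most $\tau(Z)+c(\mathcal P_Z)$. The enlarged remainder has at most this weight plus the value of $R_Z$. By (6), (7), and Lemmas 2 and 3, the final cover has weight at most

$$W+2k^3\sum_Z\bigl(\tau(Z)+c(\mathcal P_Z)\bigr)\le2W+c(\mathcal N)=O(\log k)\cdot\mathrm{opt}.$$

Finally, we consider the running time. There are $O(\log(n\cdot\mathrm{opt}))$ stages. Every move decreases Φ, so there are at most $2n$ moves. Repack and Attach moves are found by enumeration.

For Gather, we enumerate the blocks. The choice of representatives is irrelevant, because links inside a block are free. What remains is a node-weighted Steiner tree problem with at most $2kg$ terminals in the incidence graph of the links of price at most $k\rho$. The dynamic program of Dreyfus and Wagner [6] solves it. We need τ only for sets of at most $k+1$ nodes.

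**Theorem 1.** *There is an absolute constant α with the following property. For every finite L with $k=\max L$, Min-L-DCC has a deterministic $(\alpha\log k)$-approximation algorithm. Its running time is $n^{k^{O(1)}}$ times a polynomial in the input length.* □

## 3 A Matching Lower Bound for Min-L-DCC

We reduce from set cover and represent each set by a directed cycle through its elements. The obstacle is that a tour could switch between these cycles and pay for only a small part of each. We prevent this by passing to a lift with no short cycles in its incidence graph. The lift must also preserve the absence of small covers. The auxiliary notation of Section 2 is no longer in force.

A *projection game* consists of a bipartite graph, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge e. Its *value* is the largest fraction of edges $e=(u,v)$ for which a labeling can ensure that $\pi_e$ maps the label of u to the label of v.

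We use the following consequence of the hardness of 3SAT-5 [7] and the parallel repetition theorem [13]. There is an $\eta>0$ such that, for every fixed r, it is NP-hard to distinguish value 1 from value at most $2^{-\eta r}$. This holds for $15^r$-regular games with at most $7^r$ labels per side. (To make the clause-variable game regular before repetition, take three copies of each clause and five of each variable.)

The next lemma is the construction of Lund and Yannakakis [10]. We include the proof because we need its parameters.

**Lemma 7.** *There is a constant C such that for every integer $\ell\ge2$ there are $s,f\le2^{C\ell}$ for which the following problem is NP-hard. We are given a set system on $\nu s$ elements. Every set has size s, and every element lies in between 1 and f sets. The sets are divided into ν classes of at most f sets each. The task is to distinguish two cases.*

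* *Yes: one set can be chosen from each class so that the chosen sets partition the elements.*
* *No: every cover uses more than $\ell\nu/8$ sets.*

*Proof.* Take $r=O(\log\ell)$ with $2^{-\eta r}<2/\ell^2$, and let the game have ν vertices. Fix a family Ω of binary strings indexed by the right labels. We require that Ω is closed under complementation and that every pattern on at most ℓ coordinates occurs in it. Random strings show that $|\Omega|=2^{O(\ell)}$ suffices.

The elements are the pairs $(e,z)$ of an edge e and a string $z\in\Omega$. For a left vertex u with label a, form the set of all $(e,z)$ with $u\in e$ and $z_{\pi_e(a)}=1$. For a right vertex v with label b, form the set of all $(e,z)$ with $v\in e$ and $z_b=0$. The sets of one vertex form a class. The size conditions hold with $s=15^r|\Omega|/2$ and $f=2\cdot7^r$. A labeling that satisfies all edges yields a partition.

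Suppose that at most $\ell\nu/8$ sets cover all elements. At most $\nu/4$ vertices have more than $\ell/2$ chosen labels. By regularity, at least half of the edges avoid these vertices.

On each such edge, some chosen left label projects to a chosen right label. Otherwise, a string that is 0 on the projections and 1 on the right labels would give an uncovered element. Picking a random chosen label at every vertex that has one therefore satisfies an expected fraction of at least $2/\ell^2$ of the edges. This is impossible if the value is at most $2^{-\eta r}$. □

Put $t=8f^2s^2$. For sufficiently large k we choose $\ell=\lfloor(\log k-3)/(5C)\rfloor$, which ensures $ts\le k$.

We *pad* the system of Lemma 7. Replace each element by t copies. For each class, add $k-ts$ new elements that lie in all sets of this class. Now there are $\nu k$ elements, every set has size k, and every element lies in between 1 and f sets. In the Yes case there is still a partition into ν sets.

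Let $A=kf$, and write $[A]=\{1,\dots,A\}$. Greedily color the sets with A colors so that intersecting sets get different colors. Likewise, color the elements with A colors so that elements of a common set get different colors. We write χ for both colorings. The t copies of an original element receive distinct colors.

Given permutations $\sigma_{ij}$ of $[D]$ for $i,j\in[A]$, define a bipartite graph Γ with a copy of $[A]\times[D]$ on each side. It joins each right vertex $(j,y)$ to the left vertices $(i,\sigma_{ij}(y))$ for $i\in[A]$.

**Lemma 8.** *There are a number D and permutations $\sigma_{ij}$, depending only on k, with the following properties.*

1. *At most $D/k^2$ vertices of Γ lie on cycles of length at most $2k^2$.*
2. *Let $I,J\subseteq[A]$ with $1\le|I|\le f$ and $|J|=t$. Let $Y_i\subseteq[D]$ for $i\in I$ satisfy $\prod_{i\in I}(1-|Y_i|/D)\ge1/s$. Then there is a pair $(j,y)\in J\times[D]$ with $\sigma_{ij}(y)\notin Y_i$ for all $i\in I$.*

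*Proof.* Choose the permutations independently and uniformly, and let D tend to infinity.

There are at most $(AD)^a$ possible cycles of length $a\le2k^2$. Each is present with probability at most $(D-2k^2)^{-a}$. The expected number of short cycles is therefore bounded independently of D. By Markov's inequality, the first property holds with probability tending to 1.

For the second property, fix I, J, and the sets $Y_i$. The expected number of suitable pairs is at least $tD/s$. Expose the at most $ftD$ relevant values of the permutations one at a time. Swapping two values of one permutation changes the count by at most 2, so the martingale differences are bounded by 2. By Azuma's inequality, the count is zero with probability at most

$$\exp\Bigl(-\frac{(tD/s)^2}{8ftD}\Bigr)=e^{-fD}.$$

There are at most $4^A2^{fD}$ choices of I, J, and the $Y_i$. So the second property also holds with probability tending to 1. □

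Since k is fixed, these permutations can be built into a deterministic reduction.

We now construct the graph G. Its nodes are the $n=\nu kD$ pairs $(x,y)$, where x is an element of the padded system and $y\in[D]$. For every set S and every $y\in[D]$, define the *lifted set*

$$S_y=\bigl\{\bigl(x,\sigma_{\chi(S)\chi(x)}^{-1}(y)\bigr):x\in S\bigr\}.$$

The sets $S_1,\dots,S_D$ have size k and partition $S\times[D]$. Call $S_y$ *good* if the left vertex $(\chi(S),y)$ lies on no cycle of length at most $2k^2$ in Γ.

Through the nodes of each good set, draw a directed cycle of k arcs of length one. Let $w(u,v)$ be the minimum of $k^2$ and the length of a shortest path from u to v along these arcs. These weights obey the triangle inequality and lie between 1 and $k^2$.

**Lemma 9.** *If a closed walk in G visits at least two nodes and has weight $W<k^2$, then its nodes can be covered by at most $W/k$ lifted sets.*

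*Proof.* Consider the incidence graph of the nodes and the good sets. Map $(x,y)$ to the right vertex $(\chi(x),y)$ of Γ, and $S_y$ to the left vertex $(\chi(S),y)$. This is a homomorphism, and by the choice of the colors it is injective on every neighborhood.

A cycle of length at most $2k^2$ would therefore map to a closed walk without backtracking. That walk would contain a cycle of length at most $2k^2$ through the image of a good set. So the incidence graph has no such cycle.

Now expand the given walk into W unit arcs. Replace each arc $(u,v)$ of a set $S_y$ by the steps $u,S_y,v$. We obtain a closed walk of length less than $2k^2$ in the incidence graph. The edges it uses form a tree, so each is traversed equally often in both directions.

Hence, for each good set and each of its nodes, the walk uses the arc of this set entering the node as often as the arc leaving it. If it uses one arc of a set, it thus uses all k of them. It follows that at most $W/k$ sets are used, and they cover all visited nodes. □

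**Lemma 10.** *In the Yes case, G has a $\{k\}$-cycle cover of weight at most $2n$. In the No case, more than $(\ell/8-1)\,n/k$ lifted sets are needed to cover the nodes of G.*

*Proof.* In the Yes case, take all lifts of the ν sets of a partition. A good lift has a cycle of weight k. At most $\nu D/k^2$ of the lifts are not good, and each of these has a cycle of weight at most $k^3$. The total is at most $2\nu kD=2n$.

In the No case, take a cover by b lifted sets. Let $Y_S$ consist of all y for which $S_y$ is in the cover. Select each set S of the original system independently with probability $|Y_S|/D$. The expected number of selected sets is $b/D$.

Consider an original element. Let J be the set of colors of its copies, and I the set of colors of the sets containing it. All lifts of all its copies are covered. By Lemma 8, the element is therefore missed by the selection with probability less than $1/s$.

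Adding one set for each missed element gives a cover of expected size at most $b/D+\nu$. Hence $b/D+\nu>\ell\nu/8$. Since $\nu D=n/k$, the claim follows. □

**Theorem 2.** *There are absolute constants $\beta>0$ and $k_0$ with the following property. For every finite L with $k=\max L\ge k_0$, it is NP-hard to approximate Min-L-DCC within a factor of $\beta\log k$, even if all weights lie in $\{1,\dots,k^2\}$.*

*Proof.* In the Yes case, the optimum is at most $2n$, because $k\in L$.

Consider any L-cycle cover of G, say of weight W. A cycle of weight $W'<k^2$ is covered by at most $W'/k$ lifted sets by Lemma 9. A cycle of weight $W'\ge k^2$ has at most $k\le W'/k$ nodes, and we use one lifted set for each. So all nodes are covered by at most $W/k$ lifted sets.

In the No case, Lemma 10 gives $W>(\ell/8-1)n$. The gap is $\ell/16-1/2$, and $\ell=\Theta(\log k)$. □

**Corollary 1.** *Let $L^*=\{2^{2^i}:i\ge0\}$. Unless P = NP, Min-$L^*$-DCC has no polynomial time approximation algorithm with a constant ratio.*

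*Proof.* Let k be a large fixed power of two, and construct G as above. Let K be the least element of $L^*$ with $\sqrt K\ge2k^3n$. It is polynomial in n.

Replace each node v by a cluster $v_1,\dots,v_m$, where $m=K/k$. Edges between clusters inherit their weights. The edge $(v_i,v_j)$ has weight 0 if $i<j$ and weight 1 if $i>j$. The triangle inequality still holds, and every cycle has weight at least 1. There are fewer than $K^2$ nodes, so an allowed cycle has length K or length at most $\sqrt K$.

In the Yes case, we traverse each cluster in order and obtain a $\{K\}$-cycle cover of weight at most $2n$.

In the No case, consider an $L^*$-cycle cover of weight $W\le k^2n$. Its cycles of length at most $\sqrt K$ contain at most $k^2n\sqrt K\le m/2$ nodes in total. By Lemma 9, the clusters visited by a K-cycle of weight $W'<k^2$ are covered by at most $W'/k$ lifted sets.

Every other cluster has at least $m/2$ nodes on K-cycles of weight at least $k^2$. There are thus at most $2k$ such clusters per such cycle. Altogether, at most $2W/k$ lifted sets cover G, and Lemma 10 gives $W>(\ell/8-1)n/2$. This bound also holds if $W>k^2n$. The gap grows without bound as k increases. □

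## 4 Open Problems

The constants in Theorems 1 and 2 are far apart. It would be interesting to know whether the threshold for $L=\{k\}$ is asymptotically a fixed multiple of $\ln k$. Our algorithm is also polynomial only for fixed k. Can the ratio $O(\log k)$ be reached in time polynomial in both n and k?

For infinite L, Corollary 1 shows that large gaps can rule out constant ratios even when membership in L is easy to decide. We do not know which infinite sets admit a constant ratio. The powers of two are a natural first case.
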